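\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks

\begin{document}
\title{On the growth factor of Aasen's algorithm for matrices with few negative eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aasen's algorithm reduces a real symmetric matrix of order $n$ to tridiagonal form by a congruence with partial pivoting. In this note, we study its worst-case growth factor, in exact arithmetic, over matrices with at most $p$ negative eigenvalues. It equals $4$ for $p=0$ and $n\geqslant3$. As $n\to\infty$, it equals $(18+o(1))n$ for $p=1$ and $(36+o(1))n$ for $2\leqslant p=o(\log n)$. We also show that it is $O(n)$ if and only if $p\leqslant\frac14\log_2n+O(1)$.
\end{abstract}

\section{Introduction}

Given a symmetric $A\in\mathbb R^{n\times n}$, Aasen's algorithm \cite{aasen} computes
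\[
PAP^T=LTL^T .
\]
Here $P$ is a permutation matrix, $T$ is symmetric tridiagonal, and the unit lower triangular factor $L$ satisfies $Le_1=e_1$ and $|l_{ij}|\leqslant1$. The stability of the algorithm is governed by the growth factor $\max|t_{ij}|/\max|a_{ij}|$.

Higham \cite{higham} bounded the growth factor by $4^{n-2}$, and Cheng \cite{cheng} obtained the value $4$ for $n=3$. Feng and Lu \cite{fenglu} lowered the bound to $2^{n-1}$ and showed that this is sharp for $n=4,5$ but not for $n\geqslant6$. Among related methods, the worst-case growth is exponential for the Bunch--Kaufman factorization \cite{druinsky} and quasi-polynomial for Gaussian elimination with rook or complete pivoting \cite{shah}. These results are stated in terms of $n$ alone. Yet many indefinite matrices have only a few negative eigenvalues, for instance KKT matrices of convex problems with few constraints. How indefinite must a matrix be for Aasen's algorithm to have large growth? We know of no earlier work on this question.

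In this note, we let $g(n,p)$ be the supremum of the growth factor over nonzero real symmetric matrices of order $n$ with at most $p$ negative eigenvalues. Arithmetic is exact, and ties in pivoting may be broken in any way. Replacing $A$ by $-A$ gives the same quantity for $p$ positive eigenvalues. We prove that $g(n,0)=4$ for $n\geqslant3$, and that
\[
g(n,1)=18n+O(\sqrt n),\qquad g(n,p)=(36+o(1))\,n\quad\text{if } 2\leqslant p=o(\log n).
\]
Thus a second negative eigenvalue doubles the worst-case growth, while any fixed number of further ones leaves the leading term unchanged. We also find where linear growth ends: $g(n,p)=O(n)$ if and only if $p\leqslant\frac14\log_2n+O(1)$.

Section \ref{sec:T} bounds the entries of $T$ in terms of a large positive semidefinite submatrix. Section \ref{sec:g} derives the growth factor bounds and gives examples that match them. Section \ref{sec:c} concludes.

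For the upper bounds we absorb $P$ into $A$ and scale, so that $A=LTL^T$ and $\max|a_{ij}|=1$. By Sylvester's law of inertia, $T$ has at most $p$ negative eigenvalues. We write $l_i=L^Te_i$, and $M[J]$ for the principal submatrix of $M$ on the index set $J$. Intervals of indices are written $[a,c]$. Constants in $O(\cdot)$ are absolute, and $C_\delta$ denotes a constant depending only on $\delta$.

\section{Upper bounds on entries of $T$}\label{sec:T}

We shall repeatedly use the fact that
\begin{equation}\label{eq:basic}
|y^TTy|=|x^TAx|\leqslant\|x\|_1^2\qquad\text{when } y=L^Tx .
\end{equation}
The first lemma confines the indefiniteness of $T$ to a few indices.

\begin{lemma}\label{le:K}
There is a set $K$ of at most $2p$ indices whose deletion from $T$ leaves a positive semidefinite matrix.
\end{lemma}
\begin{proof}
For small $\eta>0$, the matrix $T+\eta I$ has nonzero leading principal minors and at most $p$ negative eigenvalues. Elimination without pivoting gives $T+\eta I=\sum_kd_km_km_k^T$, where $m_k$ is supported on $\{k,k+1\}$ and at most $p$ of the $d_k$ are negative. Let $K$ be the union of the supports of the corresponding $m_k$. Then $y^T(T+\eta I)y\geqslant0$ whenever $y$ vanishes on $K$. One set $K$ occurs for a sequence $\eta\to0$, and this set has the required property.
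\end{proof}

Fix such a set $K$, and put
\[
\kappa(i)=|K\cap[1,i]|,\qquad \Sigma=\sum_{i,j\notin K}|t_{ij}| .
\]
The next lemma shows that growth in the positive direction is bounded independently of $n$.

\begin{lemma}\label{le:pos}
Let the interval $J_0=[a,c]$ contain $s$ indices outside $K$, and let $z$ be supported on $J_0$ with $\|z\|_\infty\leqslant1$. Then $z^TTz\leqslant4^{\kappa(c)+s+1}$. Moreover,
\begin{equation}\label{eq:diag}
t_{ii}\leqslant4^{\kappa(i)+1}\leqslant4\cdot16^p,\qquad1\leqslant i\leqslant n.
\end{equation}
\end{lemma}
\begin{proof}
Let $J=(K\cap[1,c])\cup J_0\cup\{a-1\}$, omitting $a-1$ if $a=1$. Then $|J|\leqslant\kappa(c)+s+1$. Let $x$ be supported on $J$ and solve $L[J]^Tx_J=z_J$. The vector $y=L^Tx$ agrees with $z$ on $J$ and vanishes after $c$. Hence $y=z+y'$ with $y'$ supported on $[1,a-2]\setminus K$. As $T$ is tridiagonal,
\[
z^TTz\leqslant z^TTz+y'^TTy'=y^TTy\leqslant\|x\|_1^2 .
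\]
Back substitution gives $|x_j|\leqslant|z_j|+\sum_{i>j}|x_i|$, so $\|x\|_1<2^{|J|}$. For $J_0=\{i\}$ and $z=e_i$, it gives $\|x\|_1\leqslant2^{|J|-1}\leqslant2^{\kappa(i)+1}$.
\end{proof}

\begin{lemma}\label{le:neg}
Let $Q_i$ be the maximum of $y^TTy$ over vectors $y$ supported on $[1,i-2]$ with $\|y\|_\infty\leqslant1$. Then
\begin{gather}
-t_{ii}\leqslant4+4Q_i,\qquad |t_{i,i+1}|\leqslant32\cdot16^p+\max_j(-t_{jj}),\label{eq:neg}\\
\max_{i,j}|t_{ij}|\leqslant4\Sigma+380\cdot16^p.\label{eq:reduce}
\end{gather}
\end{lemma}
\begin{proof}
Take $x=e_i-l_{i,i-1}e_{i-1}$, or $x=e_1$ if $i=1$. Then $L^Tx=e_i+2y$ with $y$ as in the definition of $Q_i$, and \eqref{eq:basic} gives $t_{ii}+4y^TTy\geqslant-4$. Lemma \ref{le:pos} with $z=e_i\pm e_{i+1}$ gives $t_{ii}+t_{i+1,i+1}+2|t_{i,i+1}|\leqslant64\cdot16^p$. This proves \eqref{eq:neg}.

Now let $\|y\|_\infty\leqslant1$. The terms of $y^TTy$ with no index in $K$ total at most $\Sigma$. For a maximal run of consecutive indices in $K$, ending at $c$, let $z$ be the restriction of $y$ to the run and its at most two neighbours. The diagonal entries of $T$ at these neighbours are nonnegative. So the terms with an index in the run total at most $z^TTz\leqslant4^{\kappa(c)+3}$. Different runs have different values of $\kappa(c)\leqslant2p$. Summing a geometric series gives $Q_i\leqslant\Sigma+86\cdot16^p$. Now \eqref{eq:reduce} follows from \eqref{eq:diag} and \eqref{eq:neg}.
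\end{proof}

To estimate $\Sigma$ we need an inequality for the semidefinite case. By Cholesky factorization and a limit, a positive semidefinite tridiagonal matrix of order $m$ has the form $RR^T$ with $R$ lower bidiagonal. Write $\alpha_k=R_{kk}$ and $\beta_k=R_{k+1,k}$, with $\beta_m=0$. The absolute values of the entries of $RR^T$ then sum to $\sum_k(|\alpha_k|+|\beta_k|)^2$.

\begin{lemma}\label{le:92}
Let $R$ be as above, and let $L$ be any unit lower triangular matrix of order $m$ with $|l_{ij}|\leqslant1$. If $\theta>0$ and $\|R^Tl_i\|_2^2\leqslant\theta$ for all $i$, then
\[
\sum_{k=1}^m(|\alpha_k|+|\beta_k|)^2\leqslant\tfrac92\,\theta m .
\]
\end{lemma}
\begin{proof}
We may take $\theta=1$. Replacing $R$ and $L$ by $DRD'$ and $DLD$, with diagonal sign matrices $D,D'$, we may also assume $\alpha_k\geqslant0$ and $b_k:=-\beta_k\geqslant0$. For $|x|\leqslant1$ define
\[
\phi_k(x)=\min\Big\{\Big(\sum_{j<k}(\alpha_jy_j-b_jy_{j+1})^2\Big)^{1/2}:\ y_k=x,\ |y_j|\leqslant1\Big\},
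\]
and put $\varepsilon_k=\phi_k(1)$. Then $\phi_1=0$, and the choice $y=l_k$ shows that $\alpha_k^2+\varepsilon_k^2\leqslant1$. Also
\begin{equation}\label{eq:rec}
\varepsilon_{k+1}^2=\min_{|x|\leqslant1}\big[(\alpha_kx-b_k)^2+\phi_k(x)^2\big],
\end{equation}
so $b_k\leqslant1+\varepsilon_{k+1}$. For $k\geqslant2$ the function $\phi_k$ is Lipschitz with constant $b_{k-1}$. Hence, for all $k$,
\begin{equation}\label{eq:lip}
\phi_k(x)\geqslant\varepsilon_k-(1+\varepsilon_k)(1-x)=(1+\varepsilon_k)x-1 .
\end{equation}
We shall prove, for $k<m$, that
\begin{equation}\label{eq:tel}
(\alpha_k+b_k)^2\leqslant\tfrac92+W(\varepsilon_{k+1})-W(\varepsilon_k),
\end{equation}
where
\[
W(\varepsilon)=\begin{cases}9\varepsilon^2,&0\leqslant\varepsilon\leqslant\frac14,\\[2pt]
\varepsilon^2+4\varepsilon-\frac12=9\varepsilon^2-8(\varepsilon-\frac14)^2,&\frac14\leqslant\varepsilon\leqslant1.\end{cases}
\]
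The lemma follows by summation, because $W(\varepsilon_1)=0$ and $\alpha_m^2+W(\varepsilon_m)\leqslant1-\varepsilon_m^2+W(\varepsilon_m)\leqslant\frac92$.

Write $\varepsilon=\varepsilon_k$ and $\varepsilon'=\varepsilon_{k+1}$. Let $x$ attain the minimum in \eqref{eq:rec}, and set
\[
\gamma=|\alpha_kx-b_k|,\qquad \tau=\max\{0,(1+\varepsilon)x-1\},\qquad d=\varepsilon-\tau .
\]
Then $0\leqslant d\leqslant\varepsilon$, and $\gamma^2+\tau^2\leqslant\varepsilon'^2$ by \eqref{eq:lip}. Since $x\leqslant1-d/(1+\varepsilon)$,
\[
\alpha_k+b_k\leqslant u+\gamma,\qquad\text{where } u=\sqrt{1-\varepsilon^2}\,\Big(2-\frac d{1+\varepsilon}\Big).
\]
As $d/(1+\varepsilon)\leqslant\frac12$, we have $u^2\leqslant4-v^2$, where $v\geqslant0$ is given by $v^2=4\varepsilon^2+\frac72(1-\varepsilon)d$.

Let $\mu=\max\{\frac98,1+\frac{\varepsilon'}2\}\in[\frac98,\frac32]$ and $\lambda=\mu/(\mu-1)$. Then $1/\lambda+1/\mu=1$ and $4\mu+\lambda\varepsilon'^2=\frac92+W(\varepsilon')$. By the Cauchy--Schwarz inequality,
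\[
(u+\gamma)^2\leqslant\mu u^2+\lambda\gamma^2\leqslant\tfrac92+W(\varepsilon')-(\lambda\tau^2+\mu v^2).
\]
It remains to check that $\lambda\tau^2+\mu v^2\geqslant W(\varepsilon)$.

If $\varepsilon\leqslant\frac25$, then $\frac72(1-\varepsilon)\geqslant4\varepsilon+d$, so $v\geqslant2\varepsilon+d$. Thus $\lambda\tau^2+\mu v^2\geqslant(\tau+v)^2\geqslant9\varepsilon^2\geqslant W(\varepsilon)$.

If $\varepsilon>\frac25$, put $\omega=1-\varepsilon\in[0,\frac35)$. Substituting $d=\varepsilon-\tau$ and minimizing over real $\tau$, we get
\[
\lambda\tau^2+\mu v^2-W(\varepsilon)\geqslant
\mu\big(4-\tfrac92\omega+\tfrac12\omega^2\big)-\tfrac{49}{16}\mu(\mu-1)\omega^2-\big(\tfrac92-6\omega+\omega^2\big).
\]
The right side is concave in $\mu$. Its values at $\mu=\frac98$ and $\mu=\frac32$ are
\[
\tfrac{15}{16}\omega-\tfrac{889}{1024}\omega^2\qquad\text{and}\qquad\tfrac32-\tfrac34\omega-\tfrac{163}{64}\omega^2,
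\]
and both are nonnegative on $[0,\frac35]$. This proves \eqref{eq:tel}.
\end{proof}

\section{Growth factor bounds in terms of the inertia}\label{sec:g}

We now derive the main result, beginning with $p\leqslant1$. If $p=0$, then $T$ is positive semidefinite, and \eqref{eq:diag} bounds all its entries by $4$.

Let $p=1$ and $n\geqslant2$, and suppose $t_{ii}<0$. The leading block of $T$ of order $i-2$, together with $t_{ii}$, forms a block diagonal principal submatrix of $T$. That leading block is therefore positive semidefinite, and Lemma \ref{le:92} with $\theta=1$ gives $Q_i\leqslant\frac92(n-2)$. By \eqref{eq:diag} and \eqref{eq:neg},
\begin{equation}\label{eq:p1}
\max|t_{ij}|\leqslant18n+480 .
\end{equation}

For general $p$, replace the rows and columns of $T$ indexed by $K$ with zeros, and write the result as $RR^T$ with $R$ lower bidiagonal. With $\sigma_k=(|\alpha_k|+|\beta_k|)^2$, \eqref{eq:diag} gives
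\begin{equation}\label{eq:sigma}
\Sigma=\sum_k\sigma_k,\qquad\sigma_k\leqslant2\alpha_k^2+2\beta_k^2\leqslant16^{p+1}.
\end{equation}
Lemma \ref{le:92} cannot be applied to all of $R$ with a constant $\theta$, because $\|R^Tl_i\|_2$ may now be large. We show instead that, for most $i$, the entries of $R^Tl_i$ near position $i$ are small.

Fix an integer $h\geqslant1$, and set
\[
r=|K|,\qquad w_i=(l_{ik})_{k\in K}\in[-1,1]^r,\qquad q_i=\sum_{k=\max(1,i-h)}^{i}(R^Tl_i)_k^2 .
\]
Call $i$ \emph{regular} if $[i-h,i]$ does not meet $K$. A \emph{chain} is a sequence $i_1<\dots<i_N$ of regular indices whose consecutive differences exceed $h$.

Suppose that $x$ is supported on $K\cup\{i_1,\dots,i_t\}$, with $x_{i_t}=1$ and $\sum_jx_jw_j=0$. Then
\begin{equation}\label{eq:test}
q_{i_t}\leqslant x^TAx\leqslant\|x\|_1^2 .
\end{equation}
Indeed, $y=L^Tx$ vanishes on $K$, so $x^TAx=\|R^Ty\|_2^2$. The last nonzero entry of $x$ is also an entry of $y$ at the same position, so this position is not in $K$ and must be $i_t$. Hence $x-e_{i_t}$ is supported on $[1,i_t-h-1]$. It follows that $R^Ty$ and $R^Tl_{i_t}$ agree from position $i_t-h$ on, which gives \eqref{eq:test}.

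\begin{lemma}\label{le:count}
Let $i_1<\dots<i_N$ be a chain with $q_{i_t}>\theta$ for every $t$.
\begin{itemize}
\item[(a)] If $\theta=100$, then $N\leqslant2r^2(5/4)^r$.
\item[(b)] If $\theta=2+\delta$ with $\delta>0$, then $N\leqslant C_\delta^{\,r}$.
\item[(c)] If $\theta=(r+1)3^r$, then $N\leqslant1$.
\end{itemize}
\end{lemma}
\begin{proof}
If $r=0$, then \eqref{eq:test} gives $q_i\leqslant1$ for all $i$, so assume $r\geqslant1$. Let $B_t$ be the convex hull of the vectors $\pm w_j$ with $j\in K\cup\{i_1,\dots,i_t\}$. The vectors $w_k$, $k\in K$, are the rows of $L[K]$, which has determinant $1$. So $B_0$ has volume $2^r/r!$, while every $B_t$ has volume at most $2^r$.

Let $\lambda>1$ and $\rho=(\lambda-1)/(\lambda+1)$. If $s<t$ and $w_{i_t}\notin\lambda B_s$, then $(1-\rho)w_{i_t}+\rho B_s$ lies in $B_t$. It is disjoint from $B_s$, since $(1-\rho)\lambda-\rho=1$. The volume therefore increases by a factor of at least $1+\rho^r$ from $B_s$ to $B_t$. The number of successive increases of this kind is at most
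\begin{equation}\label{eq:vol}
\frac{\ln r!}{\ln(1+\rho^r)}\leqslant2r^2\rho^{-r}.
\end{equation}

(a) If $w_{i_t}\in9B_{t-1}$, then \eqref{eq:test} applies to some $x$ with $\|x\|_1\leqslant10$, contrary to $q_{i_t}>100$. So \eqref{eq:vol} with $\lambda=9$ bounds $N$.

(b) Let $H_m=\sum_{\nu=1}^m1/\nu$. Choose $m\geqslant2$ and $\eta>0$, depending only on $\delta$, such that
\[
\frac{2m}{m-H_m}+8\eta+4\eta^2\leqslant2+\delta .
\]
Start with the breakpoint $s=0$. After a breakpoint $s$, let the next one be the first $t>s$ with $w_{i_t}\notin2B_s$. By \eqref{eq:vol} there are at most $1+2r^23^r$ breakpoints. Consider the $t$ lying after a breakpoint $s$ and before the next one, if there is one. Their vectors $w_{i_t}$ lie in $2B_s$. By the standard volume argument, $2B_s$ is covered by at most $(1+4/\eta)^r$ translates of $\eta B_s$.

Suppose that one translate contains the vectors of $m$ of these chain indices, say $J=\{j_1<\dots<j_m\}$. Put
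\[
x^{(\nu)}=e_{j_\nu}-\frac{e_{j_1}+\dots+e_{j_{\nu-1}}}{\nu-1}\quad(2\leqslant\nu\leqslant m),\qquad e=\sum_{j\in J}e_j .
\]
The vectors $\sqrt{1-1/\nu}\;x^{(\nu)}$ and $e/\sqrt m$ form Helmert's orthonormal basis of $\mathbb R^J$. Hence
\[
\sum_{\nu=2}^m\Big(1-\frac1\nu\Big)x^{(\nu)T}Ax^{(\nu)}=\operatorname{tr}A[J]-\frac{e^TAe}m\leqslant2m ,
\]
and some $x=x^{(\nu)}$ has $x^TAx\leqslant2m/(m-H_m)$. We have $\|x\|_1=2$ and $\sum_jx_jw_j\in2\eta B_s$. So there is a vector $\xi$ supported on $K\cup\{i_1,\dots,i_s\}$ with $\|\xi\|_1\leqslant2\eta$ and $\sum_j(x_j-\xi_j)w_j=0$. Now \eqref{eq:test} gives
\[
q_{j_\nu}\leqslant(x-\xi)^TA(x-\xi)\leqslant x^TAx+8\eta+4\eta^2\leqslant2+\delta,
\]
a contradiction. Thus $N\leqslant(1+2r^23^r)\big(1+m(1+4/\eta)^r\big)\leqslant C_\delta^{\,r}$.

(c) Suppose $i<j$ belong to the chain. Choose $x,x'$ with $x-e_i$ and $x'-e_j$ supported on $K$ and $\sum_kx_kw_k=\sum_kx'_kw_k=0$. Put $u_k=(x_k,x'_k)\in\mathbb R^2$. Then $u_i=(1,0)$, $u_j=(0,1)$, and
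\[
u_k=-l_{ik}u_i-l_{jk}u_j-\sum_{a\in K,\ a>k}l_{ak}u_a,\qquad k\in K .
\]
Start with the list $u_i,u_j$, and append the $u_k$, $k\in K$, in decreasing order of $k$. Each new vector is a combination of the previous ones with coefficients in $[-1,1]$. So each step at most triples the sum of $|\det(u_a,u_b)|$ over unordered pairs in the list, and the final sum is at most $3^r$.

Choose $k$ with $|x_k|=\|x\|_\infty$, and let $x''=x'-(x'_k/x_k)x$. Its entries are $x''_a=\det(u_k,u_a)/x_k$, so $\|x''\|_1\leqslant3^r/|x_k|$. Also $\|x\|_1\leqslant(r+1)|x_k|$. Applying \eqref{eq:test} to $x$ and to $x''$ gives $\sqrt{q_iq_j}\leqslant(r+1)3^r$, a contradiction.
\end{proof}

Any set of regular indices splits into at most $h+1$ chains according to residues modulo $h+1$. We use this to estimate $\Sigma$ in two ways.

First take $h=1$. By semidefiniteness, $\Sigma\leqslant3\sum_{i\notin K}t_{ii}$, and $t_{11}\leqslant1$. Among the $i\notin K$ with $i-1\in K$ or $i-2\in K$, each value of $\kappa(i)$ occurs at most twice. By \eqref{eq:diag}, these $t_{ii}$ total $O(16^p)$. For every other $i\notin K$ with $i\geqslant2$, both $i-1$ and $i$ are regular, and
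\[
t_{ii}=\alpha_i^2+\beta_{i-1}^2\leqslant\alpha_i^2+2(\alpha_{i-1}l_{i,i-1}+\beta_{i-1})^2+2\alpha_{i-1}^2\leqslant2q_i+2q_{i-1}.
\]
By Lemma \ref{le:count}(c), at most two regular indices have $q_i>(r+1)3^r$. They affect at most four diagonal entries, for which we use \eqref{eq:diag}. By Lemma \ref{le:count}(a), the $q_i$ of the remaining regular indices total at most $100n+4r^2(r+1)(15/4)^r$. Since $r\leqslant2p$ and $15/4<4$, we conclude that
\begin{equation}\label{eq:S1}
\Sigma=O(n+16^p).
\end{equation}

Next take $h=\lceil1/\delta\rceil$ and $p\geqslant1$. Consider the intervals $J=[jh+1,jh+h+1]$, $j\geqslant0$, contained in $[1,n]$. Call $J$ good if each $i\in J$ is regular and has $q_i\leqslant2+\delta$. For a good $J$, the matrices $R[J]$ and $L[J]$ satisfy the hypothesis of Lemma \ref{le:92} with $\theta=2+\delta$. The sum of $\sigma_k$ over the first $h$ indices of $J$ is then at most $\frac92(2+\delta)(h+1)$. Each index lies in at most two intervals, so by Lemma \ref{le:count}(b) at most $2(h+1)(r+C_\delta^{\,r})$ intervals are not good. We use \eqref{eq:sigma} on these intervals and on the at most $h$ indices left at the end. After enlarging $C_\delta$,
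\begin{equation}\label{eq:S2}
\Sigma\leqslant\tfrac92(2+\delta)(1+\delta)\,n+C_\delta^{\,p}.
\end{equation}
Inserting \eqref{eq:S1} and \eqref{eq:S2} into \eqref{eq:reduce}, renaming $\delta$, and recalling \eqref{eq:p1}, we have proved the following theorem.

\begin{theorem}\label{th:upper}
For all $n$, we have $g(n,0)\leqslant4$ and $g(n,1)\leqslant18n+480$. For all $n$, all $p\geqslant1$ and all $\delta>0$,
\[
g(n,p)\leqslant(36+\delta)\,n+C_\delta^{\,p}\qquad\text{and}\qquad g(n,p)=O(n+16^p).
\]
\end{theorem}

We turn to examples. It suffices to give a unit lower triangular $L$ with $|l_{ij}|\leqslant1$ and a nonzero symmetric tridiagonal $T$ with at most $p$ negative eigenvalues, both of order less than $n$. For any such pair,
\begin{equation}\label{eq:realize}
g(n,p)\geqslant\frac{\max|t_{ij}|}{\max|(LTL^T)_{ij}|}.
\end{equation}
To see this, pass to $I\oplus L$ and $0\oplus T$ of order $n$. Multiply the strictly lower part of the first matrix by $1-\eta$, and add the positive definite matrix $\eta\operatorname{tridiag}(1,2,1)$ to the second. For small $\eta>0$, all $t_{j+1,j}$ are then nonzero, and no negative eigenvalue has been added. By induction on $j$, step $j$ of Aasen's algorithm searches the vector $t_{j+1,j}(1,l_{j+2,j+1},\dots,l_{n,j+1})^T$ for its pivot. The first entry is strictly largest in modulus, so no interchange occurs and the algorithm returns these factors. Letting $\eta\to0$ gives \eqref{eq:realize}. The examples in \cite{fenglu} involve a similar limit.

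\medskip
\noindent\textbf{Example 1} ($p=0,1,2$). Let
\[
L_0=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
T_0=\begin{pmatrix}1&-2\\-2&4\end{pmatrix},\qquad
L_0T_0L_0^T=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The matrix $T_0$ is positive semidefinite of rank one, so $g(n,0)\geqslant4$ for $n\geqslant3$.

For $p\in\{1,2\}$ and $m\geqslant6$, take
\[
T=(1-p)\oplus I_m\oplus\underbrace{pT_0\oplus\dots\oplus pT_0}_{k\text{ middle pairs}}\oplus(-\Gamma T_0),\qquad\Gamma=m+9pk .
\]
This matrix has $p$ negative eigenvalues. Let $s_i=1$ for the first index of each pair, including the last pair, and $s_i=-1$ for the second. The diagonal blocks of $L$ are $1,I_m,L_0,\dots,L_0$. Its other nonzero entries are as follows.
\begin{itemize}
\item A row $i$ in a middle pair has $s_i$ in the first column and $-3ps_i/m$ in each of the next $m$ columns.
\item A row $i$ in the last pair has $s_i$ in each of those $m$ columns and $s_i(1,-1)$ in the columns of each middle pair.
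\end{itemize}
The entries in the first $m+1$ rows of $A=LTL^T$ have modulus at most $1$. The others are given by
\[
s_is_ja_{ij}=\begin{cases}
1+9p^2/m,&i,j\text{ in the same middle pair},\\
1-p+9p^2/m,&i,j\text{ in different middle pairs},\\
3p-3p=0,&i\text{ in a middle pair, }j\text{ in the last pair},\\
m+9pk-\Gamma=0,&i,j\text{ in the last pair}.
\end{cases}
\]
Choose $m=\lceil\sqrt n\rceil$ and $k=\lfloor(n-m-4)/2\rfloor$. Then \eqref{eq:realize} gives
\begin{equation}\label{eq:low1}
g(n,p)\geqslant\frac{4\Gamma}{1+36/m}=18pn-O(\sqrt n),\qquad p=1,2.
\end{equation}

\medskip
The next two examples use the familiar device of prescribing a Schur complement by bordering. Suppose that $L_1$ is unit lower triangular with entries in $[-1,1]$, that $T_1$ is symmetric tridiagonal, and that
\begin{equation}\label{eq:border}
aa^T-L_1T_1L_1^T=ZZ^T,\qquad\|a\|_\infty\leqslant1 .
\end{equation}
Let $M$ be a power of $2$ such that $Z$ has at most $M$ columns and each row of $Z$ has $1$-norm at most $\sqrt M$. Let $H$ consist of distinct rows of a Hadamard matrix of order $M$, one for each column of $Z$. Then $X=ZH/\sqrt M$ has entries in $[-1,1]$, and $XX^T=ZZ^T$. Therefore
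\begin{equation}\label{eq:border2}
\begin{pmatrix}I_M&0\\X&L_1\end{pmatrix}
\begin{pmatrix}I_M&0\\0&T_1\end{pmatrix}
\begin{pmatrix}I_M&0\\X&L_1\end{pmatrix}^{\!T}
=\begin{pmatrix}I_M&X^T\\X&aa^T\end{pmatrix}.
\end{equation}
The right side has entries in $[-1,1]$ and as many negative eigenvalues as $T_1$.

\medskip
\noindent\textbf{Example 2} (superlinear growth). Let $m,\nu\geqslant1$, $s=2m+\nu+1$ and $V=4^m$. The matrix $L_1$ has order $s$, and its nonzero entries below the diagonal all equal $-1$. They occupy the following positions:
\begin{itemize}
\item all positions left of the diagonal in the first $2m+1$ rows, as in Wilkinson's example for partial pivoting (see \cite{higham});
\item the positions $(j,j-1)$ for $2m+2\leqslant j<s$;
\item the positions $(s,j)$ for $2m+1\leqslant j<s$.
\end{itemize}
With $a=e_1+\dots+e_{2m+1}$, we have
\[
f_0:=L_1^{-1}a=(1,2,\dots,2^{2m-1},\underbrace{V,\dots,V}_{\nu},\nu V)^T .
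\]
Put $u_0=-1$ and
\[
\begin{aligned}
f_k&=2^{m+k-2}(e_{2k-1}+2e_{2k}),&u_k&=2^{k-m}&&(1\leqslant k\leqslant m),\\
f_{m+j}&=Ve_{2m+j},&u_{m+j}&=1&&(1\leqslant j\leqslant\nu).
\end{aligned}
\]
Then $\sum_{k\geqslant0}u_kf_k=-\nu Ve_s$, and $U:=\|u\|_2^2$ satisfies $\nu\leqslant U\leqslant\nu+\frac73$. The tridiagonal matrix
\[
T_1=\frac{\nu^2V^2}U\,e_se_s^T-\sum_{k=1}^{m+\nu}f_kf_k^T
\]
has $m+\nu$ negative eigenvalues, and its last diagonal entry is at least $\frac3{10}\nu16^m$.

Let $Z_0=L_1[f_0,\dots,f_{m+\nu}]$. Since $Z_0u=-\nu Ve_s$, equation \eqref{eq:border} holds with
\[
Z=Z_0\Big(I-\frac{uu^T}U\Big)=Z_0+\frac{\nu V}Ue_su^T .
\]
Each row of $Z$ except the last has $1$-norm at most $1+\frac32V+2V$. The last row of $Z_0$ consists of $m+1$ zeros followed by $\nu$ entries $-V$. So the last row of $Z$ has $1$-norm at most $V+2V+(U-\nu)V$. All these norms are below $8V$, and we may take $M=64\cdot16^m$ provided $m+\nu+1\leqslant M$.

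Now let $n$ be large and $\frac14\log_2n<p\leqslant\sqrt n$. Take the largest $m$ with $128\cdot16^m\leqslant n$, and let $\nu=p-m$. Then $16^m>n/2048$ and $\nu\geqslant p-\frac14\log_2n$. For large $n$ we also have $p+1\leqslant M$ and $M+s<n$. By \eqref{eq:realize} and \eqref{eq:border2},
\begin{equation}\label{eq:low2}
g(n,p)\geqslant10^{-4}\,n\,\big(p-\tfrac14\log_2n\big).
\end{equation}

\medskip
\noindent\textbf{Example 3} (sharpness of \eqref{eq:diag}). Let $L_1$ have order $2p+2$ and all entries $-1$ below the diagonal. Let $a$ be the vector of ones, and let $z_k=e_{2k-1}+2e_{2k}$. Then $v=L_1^{-1}a=\sum_{k=1}^{p+1}4^{k-1}z_k$. For $D>0$ put
\[
T_1=d\,z_{p+1}z_{p+1}^T-D\sum_{k=1}^pz_kz_k^T,\qquad d=\frac{16^p}{1+D^{-1}\sum_{k=1}^p16^{k-1}} .
\]
By the Cauchy--Schwarz inequality, $vv^T-T_1$ is positive semidefinite. So \eqref{eq:border} holds for some $Z$, and \eqref{eq:border2} applies for large $M$. The last diagonal entry of $T_1$ is $4d$, which tends to $4\cdot16^p$ as $D\to\infty$. Hence $4\cdot16^p$ is the best upper bound on $t_{ii}$ that is independent of $n$.

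\medskip
Since $g(n,p)$ is nondecreasing in $p$, Theorem \ref{th:upper} combines with \eqref{eq:low1} and \eqref{eq:low2} to give our main result.

\begin{theorem}\label{th:main}
In exact arithmetic, the worst-case growth factor $g(n,p)$ of Aasen's algorithm on real symmetric matrices of order $n$ with at most $p$ negative eigenvalues satisfies $g(n,0)=4$ for $n\geqslant3$. As $n\to\infty$, with $p$ allowed to depend on $n$:
\begin{itemize}
\item[(a)] $g(n,1)=18n+O(\sqrt n)$;
\item[(b)] $g(n,p)=(36+o(1))\,n$ if $2\leqslant p=o(\log n)$;
\item[(c)] $g(n,p)/n$ is bounded if and only if $p-\frac14\log_2n$ is bounded above.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:c}

When a symmetric matrix has few eigenvalues of one sign, Aasen's algorithm has at most linear growth. We found the exact leading term of the worst-case growth for each fixed number $p$ of such eigenvalues, and showed that linear growth ends at $p=\frac14\log_2n+O(1)$. The upper bounds use only the shapes of the factors and $|l_{ij}|\leqslant1$, so they hold for every pivoting rule that produces such a factorization. We do not claim that the bound $O(n+16^p)$ is sharp beyond the threshold.

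\end{document}
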